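\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\dl}{\,\mathrm{d}\lambda}

\begin{document}

\title{\bf Minimizing rational functions: A short convergence proof
via exact moment matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Lasserre, Magron, Marx
and Zahm that their semidefinite hierarchies converge to the minimum of a sum
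of rational functions on a compact set. The original argument controls the
violation of the moment constraints through a convergence rate for
sum-of-squares densities. We avoid the violation altogether: by completing
squares, finitely many moments of a positive continuous density can be
reproduced \emph{exactly} by a sum of squares. The only outside ingredient is
the Weierstrass approximation theorem. The proof applies to every compact set
and every reference measure with that support, hence also to pushforward
measures, and it allows the tolerance in the constraints to be zero.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Let $\K\subset\R^n$ be nonempty and compact, and let $f_i,g_i$ be real
polynomials with $g_i>0$ on $\K$ for $i=1,\dots,N$. The quantity of interest is
\begin{equation}\label{eq:problem}
\rho=\min_{\x\in\K} r(\x),\qquad r:=\sum_{i=1}^N\frac{f_i}{g_i}.
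\end{equation}
Lasserre, Magron, Marx and Zahm \cite{LMMZ} approximate $\rho$ by semidefinite
programs (SDPs) whose unknowns are sum-of-squares (SOS) densities with respect
to a reference measure $\lambda$. Their main result is that these
approximations converge to $\rho$. It is stated as \cite[Theorem~6]{LMMZ},
with a pushforward version in \cite[\S4.2]{LMMZ} and a more precise form for
$N=1$ in \cite[Theorems~3 and~4]{LMMZ}.\footnote{All references to
\cite{LMMZ} are to the arXiv version of December 2020.} We prove all of these
statements.

\paragraph{Lower bounds hierarchy.}
Semidefinite lower bounds on $\rho$ are due to Jibetean and de Klerk \cite{JdK}
for one fraction, and to Bugarin, Henrion and Lasserre \cite{BHL} for several.
In \cite{BHL} each fraction receives its own measure $\mu_i$, and moment
constraints force all the $g_i\mu_i$ to be the same probability measure. Guo,
Wang and Zheng \cite[Theorem~3.1]{GWZ} solve the dual problem by approximating
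the fractions from below with polynomials. We borrow this device for the lower
estimate in our proof.

\paragraph{Upper bounds hierarchy.}
SOS densities were introduced in polynomial optimization by Lasserre
\cite{Las11}, who later combined them with pushforward measures \cite{Las21}.
The hierarchy of \cite{LMMZ} inserts such densities, of degree at most $2d$,
into the formulation of \cite{BHL}, and imposes the moment constraints of order
at most $s$ up to a tolerance $\varepsilon$. In \cite[Theorem~6]{LMMZ} the
degree is at least some $d_0(s)$ and the tolerance is $1/\sqrt{d_0(s)}$.
Raising $d_0(s)$ therefore tightens the constraints, and this is where a rate
of approximation enters.

For the Lebesgue measure on the box, the proof in \cite{LMMZ} takes this rate
from the $O(1/d^2)$ bound of Slot and Laurent \cite{SL}. The bound is applied to
auxiliary polynomials and transferred to the constraints by Jensen's
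inequality, following \cite{dKKP,dKLsurvey}. Bounds of this order on the box
were first derived from estimates for the extreme zeros of Jacobi polynomials
\cite{dKLbox}; a recent constructive approach uses squared polynomial kernels
\cite{GdKV}. For general sets and for pushforward measures, \cite{LMMZ}
outlines an adaptation based on the convergence theorem of \cite{Las11}.

\paragraph{Contribution.}
We show that no rate is needed. Instead of a Dirac measure at a minimizer, we
start from a \emph{strictly positive} probability density $w$ for which
$\int rw\dl$ is close to $\rho$. The functions $w/g_i$ satisfy all the moment
constraints. Lemma~\ref{lem:match} replaces them by sums of squares without
changing any of the integrals that occur in the SDP. The resulting point is
feasible for every tolerance, so there is no constraint error to estimate.

This removes the rate theorem, the auxiliary polynomials, Jensen's inequality
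and the separate treatment of the box. It also gives more: the theorem holds
for every reference measure and every sequence of tolerances tending to zero,
including $\varepsilon=0$. We include the inequality $\liminf\ge\rho$, which
is not spelled out in the proof of \cite[Theorem~6]{LMMZ}.

Lemma~\ref{lem:match} has close relatives. Approximate matching of moments by
SOS densities appears in \cite[Theorem~4]{dKKP} and \cite[Theorem~4]{Hen}, and
exact matching by exponential densities in \cite{BL}. Reserving a small sum of
squares to absorb an error is a familiar step in the computation of exact SOS
certificates \cite{MS}; see also \cite{PP}. Our contribution is to apply that
step to moments, and to observe that it replaces the quantitative part of the
convergence proof.

\paragraph{Organization.}
Section~\ref{sec:notation} contains the notation and two short lemmas.
Section~\ref{sec:single} deals with one fraction. Section~\ref{sec:sum} proves
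the main theorem and is independent of Section~\ref{sec:single}. We conclude in
Section~\ref{sec:conclusion}. Appendix~\ref{sec:box}, which is not used
elsewhere, recovers an estimate that the original proof gives as a by-product.

\section{Notation and useful results}\label{sec:notation}

\paragraph{Polynomials and reference measure.}
We write $\R[\x]_d$ for the polynomials of total degree at most $d$,
$\Sigma[\x]_d$ for the sums of squares of such polynomials, and
$\Sigma[\x]=\bigcup_d\Sigma[\x]_d$. As in \cite{LMMZ}, $\lambda$ is a finite
positive Borel measure whose support is $\K$. Thus $\int\varphi^2\dl>0$ for
every continuous $\varphi$ that is not identically zero on $\K$. We use the
Weierstrass theorem in the following form: every continuous real function on
$\K$ is a uniform limit on $\K$ of polynomials.

\paragraph{Positive densities.}
The first lemma is the key step.

\begin{lemma}\label{lem:match}
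Let $w:\K\to(0,\infty)$ be continuous and let $V\subset\R[\x]$ be a
finite-dimensional subspace. There exists $\sigma\in\Sigma[\x]$ such that
\[
\int p\,\sigma\dl=\int p\,w\dl\qquad\text{for all }p\in V.
\]
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_m\in V$ form an orthonormal basis of the image of $V$ in
$L^2(\lambda)$. Choose $\delta>0$ so small that
$w_0:=w-\delta\sum_j(1+p_j^2)\ge0$ on $\K$. If a polynomial $q$ is uniformly
close enough to $\sqrt{w_0}$ on $\K$, then all the numbers
$c_j:=\int(w_0-q^2)\,p_j\dl$ satisfy $|c_j|\le2\delta$. Put
\[
\sigma:=q^2+\sum_{j=1}^m\bigl(\delta p_j^2+c_jp_j+\delta\bigr).
\]
The $j$th summand equals
$\delta\bigl(p_j+\frac{c_j}{2\delta}\bigr)^2+\bigl(\delta-\frac{c_j^2}{4\delta}\bigr)$,
so $\sigma\in\Sigma[\x]$. By the definition of the $c_j$, the difference
$w-\sigma=(w_0-q^2)-\sum_jc_jp_j$ is orthogonal to $p_1,\dots,p_m$.
\end{proof}

\begin{lemma}\label{lem:weight}
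Let $r$ and $\rho$ be as in \eqref{eq:problem}. For every $\eta>0$ there is a
continuous $w:\K\to(0,\infty)$ with $\int w\dl=1$ and
$\rho\le\int rw\dl\le\rho+\eta$.
\end{lemma}

\begin{proof}
The function $\varphi:=\max\{\rho+\eta-r,0\}$ is positive at a minimizer of
$r$, so $\int(\rho+\eta-r)\varphi\dl=\int\varphi^2\dl>0$. Hence
$\int(\rho+\eta-r)(\varphi+t)\dl>0$ for some $t>0$. Let $w$ be $\varphi+t$
divided by its integral. This gives the upper bound, and the lower bound holds
because $r\ge\rho$.
\end{proof}

\paragraph{Pushforward measure.}
For a continuous map $\bU:\K\to\R^k$, the pushforward of $\lambda$ is given on
Borel sets by $\bU_\#\lambda(C)=\lambda(\bU^{-1}(C))$. Its support is the
compact set $\bU(\K)$. Indeed this set has full measure, and an open set that
meets it has a nonempty, relatively open preimage in $\K$, which has positive
measure. So the pair $(\bU(\K),\bU_\#\lambda)$ satisfies the assumptions made
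on $(\K,\lambda)$.

\section{Minimizing a single rational function}\label{sec:single}

Here $N=1$ and $r=f/g$. In this case convergence is already a quick consequence
of \cite{Las11}, as noted in \cite[\S4.1]{dKLsurvey}. We give a direct proof
for completeness.

\subsection{The hierarchy for a general reference measure}

Let $\y$ be the moment sequence of $\lambda$. For $h\in\R[\x]$, the localizing
matrix $\M_d(h\,\y)$ has entries $\int h\,\x^{\alpha+\beta}\dl$ with
$|\alpha|,|\beta|\le d$. The hierarchy consists of the dual pair
\begin{align}
\rho_d&:=\inf\Bigl\{\int f\sigma\dl\;:\;\sigma\in\Sigma[\x]_d,\
\int g\sigma\dl=1\Bigr\},\label{eq:primal}\\
a_d&:=\sup\bigl\{a\in\R\;:\;\M_d(f\,\y)\succeq a\,\M_d(g\,\y)\bigr\}.
\label{eq:dual}
\end{align}

\begin{theorem}[{\cite[Theorem~3]{LMMZ}}]\label{th:single}
For every $d\in\N$, both \eqref{eq:primal} and \eqref{eq:dual} have optimal
solutions, and $\rho_d=a_d\ge\rho$. Moreover $a_d\downarrow\rho$ as
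$d\to\infty$.
\end{theorem}

\begin{proof}
The constraint in \eqref{eq:dual} says that $\int fq^2\dl\ge a\int gq^2\dl$ for
all $q\in\R[\x]_d$. On the finite-dimensional space of restrictions $q|_\K$,
the form $\int gq^2\dl$ is positive definite. Hence $\int fq^2\dl$ attains its
minimum on the ellipsoid $\int gq^2\dl=1$, say at $q_\star$. By homogeneity
this minimum is the largest feasible $a$, and it is at least $\rho$ since
$f\ge\rho g$ on $\K$. Summing over squares gives $\int f\sigma\dl\ge a_d$ for
every $\sigma$ feasible in \eqref{eq:primal}, with equality at
$\sigma=q_\star^2$. Thus $\rho_d=a_d$.

The feasible set of \eqref{eq:primal} grows with $d$, so $\rho_d$ is
nonincreasing. Given $\eta>0$, take $w$ from Lemma~\ref{lem:weight} and apply
Lemma~\ref{lem:match} to $w/g$ and $V=\operatorname{span}\{f,g\}$. We obtain
$\sigma\in\Sigma[\x]$ with $\int g\sigma\dl=1$ and
$\int f\sigma\dl\le\rho+\eta$. Hence $\rho_d\le\rho+\eta$ for large $d$.
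\end{proof}

\subsection{Passing to the pushforward measure}

Let $\bU=(f,g)$, and denote the coordinates of $\R^2$ by $(u,v)$. The bivariate
programs of \cite[\S3.2]{LMMZ}, with values $\rho_d^\#$ and $a_d^\#$, are
\eqref{eq:primal} and \eqref{eq:dual} for the data
$(\bU(\K),\bU_\#\lambda,u,v)$ in place of $(\K,\lambda,f,g)$.

\begin{corollary}[{\cite[Theorem~4]{LMMZ}}]
Both bivariate programs have optimal solutions for every $d\in\N$, and
$\rho_d^\#=a_d^\#\downarrow\rho$ as $d\to\infty$.
\end{corollary}

\begin{proof}
On $\bU(\K)$ we have $v>0$ and $\min u/v=\rho$. Apply Theorem~\ref{th:single}.
\end{proof}

\section{Minimizing a sum of rational functions}\label{sec:sum}

\subsection{The hierarchy for a general reference measure}

For $\bs=(\sigma_1,\dots,\sigma_N)\in\Sigma[\x]^N$ and $s\in\N$, define the
objective and the constraint violation by
\begin{align*}
J(\bs)&:=\sum_{i=1}^N\int f_i\sigma_i\dl,\\
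E_s(\bs)&:=\max\Bigl\{\,\Bigl|\int g_1\sigma_1\dl-1\Bigr|,\
\max_{|\alpha|\le s,\ 1\le i\le N}
\Bigl|\int\x^\alpha(g_i\sigma_i-g_1\sigma_1)\dl\Bigr|\,\Bigr\}.
\end{align*}
For $d\in\N$ and $\varepsilon\ge0$, the SDP and the error parameter of
\cite[\S4.1]{LMMZ} are
\begin{align}
\rho_{d,s}(\varepsilon)&:=\inf\bigl\{J(\bs)\;:\;\bs\in(\Sigma[\x]_d)^N,\
E_s(\bs)\le\varepsilon\bigr\},\label{eq:sdp}\\
\Delta_{d,s}&:=\inf_{\bs\in(\Sigma[\x]_d)^N}
\max\bigl\{E_s(\bs),\,|J(\bs)-\rho|\bigr\}.\label{eq:delta}
\end{align}
In \cite{LMMZ} the value \eqref{eq:sdp} is written $\rho_s(\varepsilon)$, with a
degree $d\ge d_0(s)$ understood. In our notation, \cite[Theorem~6]{LMMZ} is
statement \eqref{eq:main} below.

\begin{theorem}\label{th:main}
Let $\K\subset\R^n$ be nonempty and compact, let $\lambda$ be a finite positive
Borel measure with support $\K$, and let $f_i,g_i\in\R[\x]$ with $g_i>0$ on
$\K$. There are integers $d_0(s)>s$, $s\in\N$, with the following properties.
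\begin{itemize}
\item[(i)] For $d\ge d_0(s)$, SDP \eqref{eq:sdp} is feasible for every
$\varepsilon\ge0$, and $\Delta_{d,s}\le1/(s+1)$.
\item[(ii)] If $d_s\ge d_0(s)$ and $0\le\varepsilon_s\to0$, then
$\rho_{d_s,s}(\varepsilon_s)\to\rho$ as $s\to\infty$.
\end{itemize}
In particular, for any choice of degrees $d_s\ge d_0(s)$,
\begin{equation}\label{eq:main}
\lim_{s\to\infty}\Delta_{d_0(s),s}=0\qquad\text{and}\qquad
\lim_{s\to\infty}\rho_{d_s,s}\Bigl(\frac1{\sqrt{d_0(s)}}\Bigr)=\rho.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper estimate.} Fix $s$ and take $w$ from Lemma~\ref{lem:weight} with
$\eta=1/(s+1)$. For each $i$, apply Lemma~\ref{lem:match} to the positive
function $w/g_i$ and to the span of $f_i$ and the $\x^\alpha g_i$,
$|\alpha|\le s$. This gives $\sigma_i\in\Sigma[\x]$ with
\[
\int f_i\sigma_i\dl=\int\frac{f_i}{g_i}\,w\dl,\qquad
\int\x^\alpha g_i\sigma_i\dl=\int\x^\alpha w\dl\quad(|\alpha|\le s).
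\]
The last integral does not depend on $i$, and equals $1$ for $\alpha=0$. Hence
$E_s(\bs)=0$, while $J(\bs)=\int rw\dl$ lies in $[\rho,\rho+\frac1{s+1}]$.
Choose $d_0(s)>s$ so that all the $\sigma_i$ belong to $\Sigma[\x]_{d_0(s)}$.
This proves (i), and shows that
$\limsup_s\rho_{d_s,s}(\varepsilon_s)\le\rho$ in (ii).

\emph{Lower estimate.} Fix $\eta>0$. By the Weierstrass theorem there are
polynomials $h_i$ with $f_i/g_i-\eta/N\le h_i\le f_i/g_i$ on $\K$. Then
$f_i\ge h_ig_i$ and $\sum_ih_i\ge\rho-\eta$ on $\K$. Let $H$ be the sum of the
absolute values of all the coefficients of $h_1,\dots,h_N$. If
$s\ge\max_i\deg h_i$, then every $\bs\in\Sigma[\x]^N$ with
$E_s(\bs)\le\varepsilon$ satisfies
\begin{align*}
J(\bs)\ge\sum_{i=1}^N\int h_ig_i\sigma_i\dl
&\ge\int\Bigl(\sum_{i=1}^Nh_i\Bigr)g_1\sigma_1\dl-H\varepsilon\\
&\ge(\rho-\eta)\int g_1\sigma_1\dl-H\varepsilon
\;\ge\;\rho-\eta-\bigl(|\rho-\eta|+H\bigr)\varepsilon.
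\end{align*}
Since $H$ does not depend on $s$ or on the degree of $\bs$, we get
$\liminf_s\rho_{d_s,s}(\varepsilon_s)\ge\rho-\eta$. Letting $\eta\to0$ proves
(ii). Finally $1/\sqrt{d_0(s)}\to0$ because $d_0(s)>s$, so \eqref{eq:main}
follows from (i) and (ii).
\end{proof}

\begin{remark}
The case $\varepsilon=0$ is the program with equality constraints that is
solved in the numerical experiments of \cite{LMMZ}. Its feasibility is derived
in \cite[Proposition~2]{LMMZ} from the Hilbert--Artin theorem, using positivity
of the $g_i$ on all of $\R^n$. Theorem~\ref{th:main} gives both feasibility and
convergence for $d\ge d_0(s)$, assuming positivity on $\K$ only.
\end{remark}

\subsection{Passing to pushforward measures}

Let $\bU=(f_1,g_1,\dots,f_N,g_N)$, and denote the coordinates of $\R^{2N}$ by
$(u_1,v_1,\dots,u_N,v_N)$. Define $\rho^\#_{d,s}(\varepsilon)$ and
$\Delta^\#_{d,s}$ by \eqref{eq:sdp} and \eqref{eq:delta} for the data
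$(\bU(\K),\bU_\#\lambda,u_i,v_i)$ in place of $(\K,\lambda,f_i,g_i)$. The
unknowns now lie in $\Sigma[\bu,\bv]_d$, and the constraints are indexed by the
monomials $\bu^\alpha\bv^\beta$ with $|\alpha|+|\beta|\le s$. This is the
pushforward hierarchy of \cite[\S4.2]{LMMZ}.

\begin{corollary}
All the conclusions of Theorem~\ref{th:main} hold for
$\rho^\#_{d,s}(\varepsilon)$ and $\Delta^\#_{d,s}$, with the same $\rho$ and
with suitable integers $d_0^\#(s)>s$ in place of $d_0(s)$.
\end{corollary}

\begin{proof}
The support of $\bU_\#\lambda$ is $\bU(\K)$. On this set every $v_i$ is
positive and $\min\sum_iu_i/v_i=\rho$. Apply Theorem~\ref{th:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{LMMZ} comes down to two uses of the
Weierstrass theorem. Approximating a square root and completing squares gives
exactly feasible points with nearly optimal value. Approximating the fractions
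from below shows that, for large $s$ and small $\varepsilon$, no feasible point
does much better. Neither step depends on the geometry of $\K$ or on any
regularity of $\lambda$, so pushforward measures need no separate analysis.

Like \cite[Theorem~6]{LMMZ}, Theorem~\ref{th:main} asserts the existence of
$d_0(s)$ without bounding it, and for $N>1$ it does not assert that each SDP
value is an upper bound on $\rho$. In particular, it does not decide whether
the choice $d=s$ made in the experiments of \cite{LMMZ} always converges.

\appendix

\section{A rate on the box}\label{sec:box}

For the Lebesgue measure on $[-1,1]^n$, the proof in \cite{LMMZ} also yields
$\Delta_{d,s}=O(1/d)$ for fixed $s$. This estimate is not part of the theorem,
but it too has an elementary proof. We use beta densities, which were brought
into polynomial optimization in \cite{dKLLS}, with even exponents so that they
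are squares.

\begin{proposition}
Let $\lambda$ be the Lebesgue measure on $\K=[-1,1]^n$. For each $s$ there is a
constant $C_s$, independent of $d$, such that $\Delta_{d,s}\le C_s/d$ for all
$d\ge n$.
\end{proposition}

\begin{proof}
Let $\x^\star$ be a minimizer of $r$. Put $t_j=(1+x_j)/2$,
$\xi_j=(1+x_j^\star)/2$, $m=\lfloor d/n\rfloor$ and
$k_j=\lfloor m\xi_j\rfloor$. Let $\tau\in\Sigma[\x]_d$ be the multiple of
$\prod_jt_j^{2k_j}(1-t_j)^{2(m-k_j)}$ with $\int\tau\dl=1$. Euler's beta
integral gives
\[
\int\mathbf{t}^\gamma\,\tau\dl
=\prod_{j=1}^n\prod_{\ell=1}^{\gamma_j}\frac{2k_j+\ell}{2m+1+\ell}
\qquad(\gamma\in\N^n).
\]
The factor with index $(j,\ell)$ lies in $[0,1]$ and differs from $\xi_j$ by at
most $(\ell+2)/(2m)$. By linearity, $\int p\,\tau\dl=p(\x^\star)+O(1/d)$ for
each fixed polynomial $p$. Take $\sigma_i=\tau/g_i(\x^\star)$, and apply this to
$p=f_i$ and to $p=\x^\alpha g_i$ with $|\alpha|\le s$. We obtain
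$J(\bs)=\rho+O(1/d)$ and $E_s(\bs)=O(1/d)$.
\end{proof}

\end{document}
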